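\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,float,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vp}{\varphi}
\newcommand{\Si}{\Sigma}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

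\title{Exponentially Accurate Para-Gaussian Approximations\\ of Random Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed number of neurons, at a fixed depth of a random neural network of width $n$, can be approximated to any fixed order $n^{-p}$ by a Gaussian law with Hermite corrections. We determine the total variation error of these para-Gaussian approximations when the order $p$, the number $m$ of neurons and the depth $\ell$ all grow with $n$. Its $p$-th root is comparable to $(m+p)\tau_\ell/n$ whenever this ratio is small. Here $\tau_\ell=1$ at bounded depth, and $\tau_\ell$ is $1$, $\ell$ or $\ell^2$ for the standard classes of deep networks. Optimizing over $p$ gives an exponentially small error, $\exp(-cn/\tau_\ell)$. The lower bound also shows that no approximation of fixed order describes an entire layer. We show that Gaussian mixtures built from moments of the same random matrix do.
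\end{abstract}

\section{Introduction}

\begin{table}[H]
\centering
\begin{tabular}{lll}
\toprule
Approximation & Known ($p,m,\ell$ fixed) & This paper\\
\midrule
Para-Gaussian law ($p=2$) & $O(n^{-2})$ \cite{NO} & $\Theta\big((m\tau_\ell/n)^2\big)$\\
Hermite expansion of level $p$ & $O(n^{-p})$, sharp \cite{Celli} & $\big[\Theta\big((m+p)\tau_\ell/n\big)\big]^p$\\
Level $p$ of order $n/\tau_\ell$ & & $\exp\big(-\Theta(n/\tau_\ell)\big)$\\
Entire layer, mixture using two moments & & $O\big(\tau_\ell^2/\sqrt n\big)$\\
Entire layer, mixture using many moments & & $O\big(\exp(-cn/\tau_\ell^2)\big)$\\
\bottomrule
\end{tabular}
\caption{\footnotesize Total variation error for $m$ neurons in layer $\ell$ of a network of width $n$. The effective depth $\tau_\ell$ is defined in Assumption \ref{ass}. In the first three rows $(m+p)\tau_\ell/n$ is below a small constant. The constants in the last column do not depend on $p$, $m$, $\ell$ or $n$.}
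\end{table}

\subsection{How far can Hermite corrections go?}

The neurons of a wide, randomly initialized network are nearly Gaussian. Nica and Ortmann \cite{NO} showed that a correction by Hermite polynomials of degree four, which produces what they call the \emph{para-Gaussian} law, lowers the total variation error from $n^{-1}$ to $n^{-2}$. Celli \cite{Celli} obtained the rate $n^{-p}$ for each fixed $p$ from a longer expansion. In both results only the width grows.

This leaves three questions. How small can the error be made at a given width by adding more terms? How many neurons can be described at once, given that the next layer uses all $n$ of them? And how do the answers change with depth? We answer all three with one two-sided estimate.

\subsection{Outline and Contributions}

\begin{itemize}
\item[\S\ref{sec:def}] We define the networks and the para-Gaussian law of level $p$.
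\item[\S\ref{sec:main}] We state the two-sided estimate, Theorem \ref{thm:main}, and deduce exponential accuracy.
\item[\S\ref{sec:lit}] We compare with earlier work.
\item[\S\ref{sec:more}] We state Theorem \ref{thm:layer} on entire layers, and discuss further activation functions.
\item[\S\ref{sec:proof}] We prove Theorem \ref{thm:main} from estimates on the random covariance matrix.
\item[\S\ref{sec:proof-layer}] We prove Theorem \ref{thm:layer} from the same estimates.
\item[\S\ref{sec:fluct}] We prove those estimates for each class of networks.
\end{itemize}
The main contributions are Theorem \ref{thm:main}, Corollary \ref{cor:exp} and Theorem \ref{thm:layer}.

\subsection{Random networks and para-Gaussian laws of every level}
\label{sec:def}

For a finite signed measure $\mu$ put $\norm{\mu}:=\sup_{\norm f_\infty\le1}|\int f\,d\mu|$, and let $d_{TV}(\mu,\mu'):=\frac12\norm{\mu-\mu'}$. Inside $d_{TV}$, a random vector stands for its law.

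\begin{defn}
Fix finitely many non-zero inputs $x_\al\in\R^{n_{\rm in}}$, $\al\in A$, and a Borel function $\vp:\R\to\R$, which acts on vectors entrywise. Neuron $i$ of layer $k$ is the vector $z^k_i=(z^k_{\al,i})_{\al\in A}$ given by
\[
z^0_{\al,i}=\frac1{\sqrt{n_{\rm in}}}\sum_{j=1}^{n_{\rm in}}W^0_{ij}x_{\al,j},\qquad
z^k_i=\frac1{\sqrt n}\sum_{j=1}^nW^k_{ij}\,\vp(z^{k-1}_j),
\]
with independent standard Gaussian weights. We study $Z^\ell:=(z^\ell_1,\ldots,z^\ell_m)$. If $m>n$, the matrix $W^\ell$ is given $m$ rows.
\end{defn}

Conditionally on the earlier layers, the neurons of layer $k$ are i.i.d.\ $\cN(0,\Si^k)$, where
\[
\Si^0_{\al\be}=K^0_{\al\be}:=\frac{\langle x_\al,x_\be\rangle}{n_{\rm in}},\qquad
\Si^k:=\frac1n\sum_{j=1}^n\vp(z^{k-1}_j)\vp(z^{k-1}_j)^T .
\]
We write $\bar\Si^k:=\E\Si^k$. The infinite width kernels are $K^k:=T(K^{k-1})$, where $T(V):=\E_{z\sim\cN(0,V)}[\vp(z)\vp(z)^T]$.

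\begin{defn}
\label{def:P}
The {\bf\emph{para-Gaussian law of level $p$}} is the signed measure $\cP_p$ on $(\R^A)^m$ with Fourier transform
\[
\exp\Big(-\frac12\sum_{j=1}^mu_j^T\bar\Si^\ell u_j\Big)\ \sum_{r=0}^{2p-2}\frac1{r!}\,\E\Big[\Big(-\frac12\sum_{j=1}^mu_j^T(\Si^\ell-\bar\Si^\ell)u_j\Big)^r\Big].
\]
\end{defn}

The density of $\cP_p$ with respect to $\cN(0,I_m\otimes\bar\Si^\ell)$ is a polynomial of degree at most $4p-4$. Level $1$ is the Gaussian law itself. Level $2$ is exactly the para-Gaussian law of \cite{NO}, which has the covariance and the fourth cumulants of $Z^\ell$.

\subsection{Rates of convergence}
\label{sec:main}

At bounded depth we allow a general activation. At large depth the answer depends on the dynamics of the map $T$, and we treat four classes.

\begin{assumption}
\label{ass}
The function $\vp^2$ is not almost everywhere constant, and one of the following holds. Each case defines an {\bf\emph{effective depth}} $\tau_\ell$.
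\begin{itemize}
\item[(B)] \emph{Bounded depth, $\tau_\ell=1$.} We have $\ell\le L$ for a fixed $L$, and $\vp$ grows at most linearly. Either $\vp$ is continuous, or $K^1,\ldots,K^L$ are invertible.
\item[(S)] \emph{Stable kernel, $\tau_\ell=1$.} The function $\vp$ is bounded and continuous, $K^k$ converges to an invertible matrix $K^*$, and the derivative of $T$ at $K^*$ has spectral radius less than $1$. We have $\ell\le e^{cn}$, with $c$ as in the theorems below.
\item[(L)] \emph{Linear kernel map, $\tau_\ell=\ell$.} Either $\vp(x)=x$, or $\vp(x)=\lambda_0x+\lambda_1|x|$ and there is one input.
\item[(T)] \emph{Critical, tanh-like, $\tau_\ell=\ell$.} The function $\vp$ is bounded and continuous, $|\vp(x)|<|x|$ for $x\ne0$, and $\vp(x)=x-\kappa x^3+O(x^4)$ near $0$ with $\kappa>0$. Every $K^k$ with $k\ge1$ is invertible.
\item[(R)] \emph{ReLU-like, $\tau_\ell=\ell^2$.} We have $\vp(x)=\lambda_0x+\lambda_1|x|$ with $\lambda_1\ne0$. There are at least two inputs, and no two are proportional.
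\end{itemize}
\end{assumption}

Throughout, $c$ and $C$ denote positive constants that depend only on $\vp$, on the inputs and, in case (B), on $L$. They never depend on $p$, $m$, $\ell$ or $n$.

\begin{thm}
\label{thm:main}
Under Assumption \ref{ass} there are $c,C>0$ such that the following holds for all positive integers $p,m,\ell,n$ with $p\tau_\ell\le cn$.
\begin{enumerate}
\item[(i)] The para-Gaussian law of level $p$ satisfies
\[
d_{TV}(Z^\ell,\cP_p)\le\Big(C\,\frac{(m+p)\tau_\ell}{n}\Big)^p .
\]
\item[(ii)] Let $\mu$ be any signed measure whose density with respect to $\cN(0,I_m\otimes\bar\Si^\ell)$ is a polynomial of degree less than $4p$, for instance $\mu=\cP_p$. Then
\[
d_{TV}(Z^\ell,\mu)\ge\Big(c\,\min\Big\{1,\frac{(m+p)\tau_\ell}{n}\Big\}\Big)^p .
\]
\end{enumerate}
\end{thm}

Since the constants do not depend on $p$, we can optimize the level.

\begin{cor}[Exponential accuracy]
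\label{cor:exp}
Under Assumption \ref{ass} there is $c_0>0$ such that, if $m\le c_0n/\tau_\ell$ and $p=\lfloor c_0n/\tau_\ell\rfloor$, then
\[
e^{-Cn/\tau_\ell}\le d_{TV}(Z^\ell,\cP_p)\le e^{-cn/\tau_\ell}.
\]
The lower bound holds for every level allowed in Theorem \ref{thm:main}.
\end{cor}

\begin{proof}
For small $c_0$ the bound in (i) is at most $(2Cc_0)^p\le e^{-p}$, and $p\ge c_0n/(2\tau_\ell)$. For the lower bound use (ii) and $(ap)^p\ge e^{-1/(ea)}$ with $a=c\tau_\ell/n$.
\end{proof}

\begin{rem}
For ReLU at bounded depth, no law with a density can do better than an exponential rate. Indeed $z^\ell_{\al,1}=0$ whenever all neurons of layer $\ell-1$ are non-positive on the input $\al$, and this has probability at least $2^{-n}$.
\end{rem}

\begin{rem}[Proof sketch of Theorem \ref{thm:main}]
Put $\eps=\tau_\ell/n$, and let $\Delta$ be $\Si^\ell-\bar\Si^\ell$ in coordinates where $\bar\Si^\ell=I$. Given $\Delta$, the term of order $r$ in the Hermite series of $Z^\ell$ has size about $((m+r)/r)^{r/2}|\Delta|^r$ (Lemma \ref{lem:hermite}). We show that the $L^r$ norm of $\Delta$ is comparable to $\sqrt{r\eps}$ for all $r$ up to order $1/\eps$. The term with $r=2p$ therefore has size about $((m+p)\eps)^p$. The term with $r=2p-1$ is no larger after averaging, because $\Delta$ is close to a Gaussian matrix, whose odd moments vanish (Lemma \ref{lem:compare}). Hypercontractivity converts sizes in $L^2$ into a lower bound in $L^1$.

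To control $\Delta$ uniformly in depth, we measure the fluctuation in layer $k$ relative to $K^k$ and show that it is a martingale up to an error of order $\eps$. The effective depth adds up the squares of the factors by which the noise of each layer is amplified on its way to layer $\ell$. In case (R), the first layer changes the ratio of the norms of two inputs by order $n^{-1/2}$. This change persists while the angle between them shrinks like $1/\ell$. The amplification factor is thus $\ell$, which gives $\tau_\ell=\ell^2$.
\end{rem}

\subsection{Related work}
\label{sec:lit}

\subsubsection{Edgeworth expansions for neural networks}

The two closest works are \cite{NO} and \cite{Celli}. The main theorem of Nica and Ortmann is the upper bound for $p=1,2$ with $m$ and $\ell$ fixed, and they point out that their argument extends to any fixed $p$. Celli proves the rate $n^{-p}$ for every fixed $p$, for an expansion around $K^\ell$, with a matching lower bound when the expansion is centred at the mean covariance. She leaves growing depth as a direction for future research. Both papers assume invertible kernels and take their moment estimates from Hanin \cite{Hanin}, where the constants depend in an unspecified way on the order and the depth. The optimal Gaussian rate $n^{-1}$ is due to \cite{FHMNP,CP}, and a fourth order Hermite correction appears already in \cite{Antognini}.

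We take from these papers the expansion of a conditionally Gaussian law in powers of its random covariance. What we add is the sharp joint dependence on $p$, $m$ and $\ell$, and with it the step from polynomial to exponential accuracy. At bounded depth we also remove the invertibility assumption for continuous $\vp$. As in the main theorems of \cite{NO,Celli}, the number of inputs is fixed and the coefficients of the expansion are exact moments of $\Si^\ell$, for which we give no closed form.

\subsubsection{Dependence on depth}

The ratio $\ell/n$ governs products of random matrices and ReLU networks with one input \cite{HN}, and the leading terms of low order cumulants of critical networks \cite{RYH,Hanin}. Our classes (T) and (R) are modelled on the two universality classes in \cite{RYH,Hanin}, and (S) on the chaotic phase of \cite{Poole}. Gaussian approximation with explicit dependence on depth is proved in \cite{Celli2} for general weights, up to depth of order $(\log n)^{1/3}$, with better bounds in examples such as Gaussian linear networks and ReLU networks with one input. The infinite width facts that we use are known: the ReLU kernel is from \cite{CS}, and for the decay of angles and variances like $1/\ell$ see \cite{HDR,RYH,JN}. We rederive the asymptotics in the form we need.

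\subsubsection{Gaussian mixtures and martingale methods}

A total variation error of order $m/n$ for $m$ coordinates out of $n$ is familiar from the finite de Finetti theorems of Diaconis and Freedman \cite{DF}. Comparing Gaussian mixtures through the moments of their mixing laws, and replacing a mixing law by a discrete one with the same moments, are standard in statistics \cite{GvdV,WY}. We also use Lindeberg's method for martingales, as in \cite{Bolthausen}, and a variant of a martingale moment inequality of Rio \cite{Rio}.

\subsection{AI Disclosure}

This paper, including its proofs, was written by the AI model Claude. It contains no numerical experiments.

\section{More Results}
\label{sec:more}

\subsection{Approximating an entire layer}

Take $m=n$ in Theorem \ref{thm:main}(ii). For each fixed $p$, the error of $\cP_p$ then stays bounded away from zero as $n\to\infty$, even in layer $1$. The moments of $\Si^\ell$ still describe the layer if they are used differently. For a random positive semi-definite matrix $S$, let
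\[
\cM(S):=\E\big[\cN(0,I_m\otimes S)\big]
\]
be the corresponding Gaussian mixture. It is a probability measure.

\begin{thm}
\label{thm:layer}
Under Assumption \ref{ass} there are $c,C>0$ such that the following holds for all $m\ge1$.
\begin{enumerate}
\item[(i)] Let $\Gamma$ be a centred Gaussian symmetric matrix with the covariance of $\Si^\ell$. Put $S=\bar\Si^\ell+\Gamma$ if this matrix is positive semi-definite, and $S=\bar\Si^\ell$ otherwise. If $\tau_\ell\le cn$, then
\[
d_{TV}\big(Z^\ell,\cM(S)\big)\le C\,m^{3/2}\,\frac{\tau_\ell^2}{n^2}.
\]
\item[(ii)] Let $p\ge1$ with $p\tau_\ell\le cn$. Let $S$ be any random positive semi-definite matrix whose entries have the same joint moments as those of $\Si^\ell$ up to order $2p$. Then
\[
d_{TV}\big(Z^\ell,\cM(S)\big)\le C\exp\Big(-\frac{cp}{1+m\tau_\ell/n}\Big).
\]
\end{enumerate}
\end{thm}

The law in (i) has the same parameters as the para-Gaussian law $\cP_2$, and it has the same rate when $m$ is fixed. Its error bound grows like $m^{3/2}$, whereas the error of $\cP_2$ grows like $m^2$. At bounded depth it approximates the entire layer with error $O(n^{-1/2})$, and (ii) reaches $O(e^{-cn})$. We do not prove lower bounds for Theorem \ref{thm:layer}.

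\begin{rem}
By Tchakaloff's theorem \cite{BT}, the moments up to order $2p$ of a law on $\R^N$ are matched by a law on at most $\binom{2p+N}{N}$ points of its support. Take $N=|A|(|A|+1)/2$. At bounded depth, the entire layer is then within $Ce^{-cn}$ of a mixture of $O(n^N)$ Gaussians.
\end{rem}

\subsection{Activation functions of polynomial growth}

Linear growth in case (B) is needed only for uniformity in $p$. The next statement, proved in Appendix \ref{app}, contains the main theorem of \cite{NO} in its full generality.

\begin{prop}
\label{prop:poly}
In case (B), replace linear growth by polynomial growth. Then Theorem \ref{thm:main} holds with $c$ and $C$ depending also on $p$. Part (i) does not require $\vp^2$ to be non-constant.
\end{prop}

\subsection{The hyperbolic tangent}

The activation $\tanh$ satisfies the conditions on $\vp$ in (T). The normalization $\E[\vp(G)^2]=1$ for $G\sim\cN(0,1)$, suggested in \cite{NO}, gives instead $\lambda\tanh$ with $\lambda>1$. For this activation our bounds do not deteriorate with depth, up to depth $e^{cn}$.

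\begin{lem}
If $\vp=\lambda\tanh$ with $\lambda>1$ and no two inputs are proportional, then the conditions on $\vp$ and $K^k$ in (S) hold.
\end{lem}

\begin{proof}
The variance map $g(s)=\E[\vp(\sqrt sG)^2]$ is increasing, and $g(s)/s$ decreases strictly from $\lambda^2$ to $0$. So each $K^k_{\al\al}$ converges to its unique positive fixed point $s_*$. Since $0<x\vp'(x)<\vp(x)$ for $x>0$, we have $0<g'(s_*)<g(s_*)/s_*=1$.

Let $e_j(s)$ be the coefficients of $\vp(\sqrt s\,\cdot)/\sqrt{g(s)}$ in the orthonormal Hermite basis. They vanish for even $j$, their squares sum to $1$, and $e_1(s)^2\le1-c$ on a compact subset of $(0,\infty)$ containing all $K^k_{\al\al}$. A correlation $\rho$ is mapped to $\rho'=\sum_je_j(s_\al)e_j(s_\be)\rho^j$, where $s_\al,s_\be$ are the two variances. Hence $|\rho'|\le(1-c)|\rho|+c|\rho|^3$, and $K^k\to s_*I$. The derivative of $T$ there multiplies diagonal entries by $g'(s_*)<1$ and off-diagonal entries by $e_1(s_*)^2<1$.
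\end{proof}

\section{Proof of the Two-Sided Estimate, Theorem \ref{thm:main}}
\label{sec:proof}

From now on $\eps:=\tau_\ell/n$. We write $|\cdot|$ for Euclidean and Frobenius norms, $|\nabla^jF|$ for the norm of a derivative as a multilinear form, and $\norm\cdot_q$ for the $L^q$ norm. The notation $x\asymp y$ means $cy\le x\le Cy$. Moment bounds are proved for even integers $q$ and extend to real $q\ge2$ by monotonicity. Constants do not depend on $q$. When H\"older's inequality calls for a fixed multiple of $q$, we decrease the constant $c$ in the range $q\le c/\eps$ accordingly.

\subsection{The Hermite series of a single Gaussian law}

Let $\gamma$ be the standard Gaussian measure on $(\R^d)^m$, and let $D$ be a symmetric $d\times d$ matrix. Define the polynomial $h_r(D)$ on $(\R^d)^m$ by requiring that $h_r(D)\gamma$ has Fourier transform
\begin{equation}
\label{eq:hr}
\frac1{r!}\Big(-\frac12\sum_{j=1}^mu_j^TDu_j\Big)^re^{-|u|^2/2}.
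\end{equation}
It is a combination of Hermite polynomials of degree exactly $2r$, with coefficients that are homogeneous of degree $r$ in $D$. Put $\nu_0:=1$ and, for $r\ge1$,
\begin{equation}
\label{eq:nu}
\nu_r^2:=\prod_{i=0}^{r-1}\frac{m/2+i}{i+1},\qquad\text{so that}\qquad
\Big(\frac{m+r}{4r}\Big)^r\le\nu_r^2\le\Big(\frac{e(m+r)}r\Big)^r.
\end{equation}
The lower bound holds because each factor is at least $\max\{m/(2r),1/2\}$. The upper bound uses $r!\ge(r/e)^r$.

\begin{lem}
\label{lem:hermite}
\begin{enumerate}
\item[(a)] $\norm{h_r(D)}_{L^2(\gamma)}\le\nu_r|D|^r$, with equality if $d=1$.
\item[(b)] If $|D|<1$, then $\sum_rh_r(D)$ converges in $L^2(\gamma)$ to the density of $\cN(0,I_m\otimes(I+D))$ with respect to $\gamma$.
\item[(c)] Let $I+D$ be positive semi-definite, $R\ge1$ and $t:=(e(m+R)/R)^{1/2}|D|$. Then
\[
\Big\Vert\cN(0,I_m\otimes(I+D))-\sum_{r<R}h_r(D)\gamma\Big\Vert\le(10t)^R.
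\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) After a rotation, $I_m\otimes D$ is diagonal with entries $\lambda_a$. Then
\[
h_r(D)=\sum_{\sum_ak_a=r}\ \prod_a\frac{\lambda_a^{k_a}}{2^{k_a}k_a!}\,\mathrm{He}_{2k_a}(x_a),\qquad
\norm{h_r(D)}^2_{L^2(\gamma)}=\sum_{\sum_ak_a=r}\ \prod_a\binom{2k_a}{k_a}\frac{\lambda_a^{2k_a}}{4^{k_a}}.
\]
The last sum is the coefficient of $y^r$ in $\prod_a(1-y\lambda_a^2)^{-1/2}=\exp\big(\frac m2\sum_{j\ge1}y^j\operatorname{tr}(D^{2j})/j\big)$. As $\operatorname{tr}(D^{2j})\le|D|^{2j}$, it is at most the coefficient of $y^r$ in $(1-y|D|^2)^{-m/2}$, which is $\nu_r^2|D|^{2r}$.

(b) The series converges by (a), since $\nu_r$ grows at most polynomially in $r$. Summing \eqref{eq:hr} identifies the limit.

(c) If $t\le\frac12$, use (b) and the bound $\nu_r|D|^r\le t^r$ for $r\ge R$. This gives $2t^R$. If $t>\frac12$, use $\nu_r|D|^r\le(R/r)^{r/2}t^r\le e^{R/2}t^r$ for $1\le r<R$. The triangle inequality then gives $1+e^{R/2}\sum_{r<R}t^r\le3e^{R/2}(2t)^R\le(10t)^R$.
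\end{proof}

\subsection{Linearizing the random covariance}

The kernels $K^k$ may be singular, or may degenerate as $k\to\infty$, so we measure each layer in its own norm. Let $E_k$ be the range of $K^k$, and let $\cH_k$ be the space of symmetric matrices with range in $E_k$. For $y\in E_k$ and $X\in\cH_k$ put
\[
|y|_k:=|(K^k)^{-1/2}y|,\qquad|X|_k:=|(K^k)^{-1/2}X(K^k)^{-1/2}|,
\]
with inverses taken on $E_k$. All operator norms and $L^q$ norms on these spaces refer to $|\cdot|_k$, and we drop the subscript when the space is clear.

\begin{lem}
If $\vp$ is continuous or $K^k$ is invertible, then $\vp(E_{k-1})\subset E_k$. Hence, under Assumption \ref{ass}, $\Si^k\in\cH_k$ almost surely for $k\le\ell$.
\end{lem}

\begin{proof}
The invertible case is trivial. If $v\perp E_k$, then $\E[(v\cdot\vp(z))^2]=0$ for $z\sim\cN(0,K^{k-1})$. For continuous $\vp$ this forces $v\cdot\vp=0$ on the support $E_{k-1}$ of that law. The last claim follows by induction on $k$.
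\end{proof}

Gaussian expectations are smooth in the covariance even when the integrand is not smooth.

\begin{lem}
\label{lem:smooth}
Let $s\ge2$. Let $g$ be a Borel function from $E_{k-1}$ to a Euclidean space with $|g(y)|\le(1+|y|_{k-1})^{2s}$. For $X\in\cH_{k-1}$ with $K^{k-1}+X$ positive semi-definite, put $G(X):=\int g\,d\cN(0,K^{k-1}+X)$. Then $G$ is differentiable at $0$, and
\[
|\nabla G(0)X|\le C_s|X|,\qquad|G(X)-G(0)-\nabla G(0)X|\le C_s(|X|^2+|X|^s),
\]
where $C_s$ depends only on $s$ and $|A|$.
\end{lem}

\begin{proof}
Use coordinates on $E_{k-1}$ in which $K^{k-1}=I$, and apply Lemma \ref{lem:hermite} with $m=1$, for which $\nu_r\le1$. For $|X|\le\frac12$ we have $G(X)=\sum_r\int g\,h_r(X)\,d\gamma$, and both bounds follow from Cauchy--Schwarz. For $|X|>\frac12$ use $|G(X)|\le C_s(1+|X|)^s$.
\end{proof}

Let $J_k:\cH_{k-1}\to\cH_k$ be the derivative of $T$ at $K^{k-1}$. Put $J_{k\to j}:=J_j\cdots J_{k+1}$, which is the identity if $j=k$, and $a_k:=\norm{J_{k\to\ell}}$. Define
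\begin{gather*}
X_k:=\Si^k-K^k,\qquad R_k(X):=T(K^{k-1}+X)-K^k-J_kX,\\
\eta_{k,i}:=\vp(z_i^{k-1})\vp(z_i^{k-1})^T-T(\Si^{k-1}),\qquad\xi_k:=\frac1n\sum_{i=1}^n\eta_{k,i}.
\end{gather*}
The $\xi_k$ are martingale differences for the filtration $\cF_k$ generated by layers $0,\ldots,k-1$. We have $X_0=0$ and $X_k=J_kX_{k-1}+R_k(X_{k-1})+\xi_k$. Therefore
\begin{equation}
\label{eq:duhamel}
X_j-Y_j=\sum_{k=1}^jJ_{k\to j}R_k(X_{k-1}),\qquad\text{where}\quad Y_j:=\sum_{k=1}^jJ_{k\to j}\xi_k.
\end{equation}
Finally, let $\Omega_k(V)$ be the covariance operator on $\cH_k$ of $\vp(z)\vp(z)^T$ for $z\sim\cN(0,V)$, and let $\eta_k^0:=\vp(z)\vp(z)^T-K^k$ for $z\sim\cN(0,K^{k-1})$.

The five cases of Assumption \ref{ass} enter only through the following proposition, which is proved in Section \ref{sec:fluct}.

\begin{prop}[Fluctuation estimates]
\label{prop:fluct}
Under Assumption \ref{ass}:
\begin{itemize}
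\item[(F1)] $|\vp(y)|_k\le C(1+|y|_{k-1})$ for $y\in E_{k-1}$ and $1\le k\le\ell$;
\item[(F2)] $\sum_{k=1}^\ell a_k^2\le C\tau_\ell$;
\item[(F3)] $\max_{k\le\ell}\norm{X_k}_q\le C\sqrt{q\eps}$ and $\norm{X_\ell-Y_\ell}_q\le Cq\eps$ for $2\le q\le c/\eps$;
\item[(F4)] $\sum_{k=1}^\ell\E|J_{k\to\ell}\eta^0_k|^2\ge c\tau_\ell$.
\end{itemize}
\end{prop}

We record some consequences of (F1) alone. It gives $|T(K^{k-1}+X)|\le C(1+|X|)$. Together with Lemma \ref{lem:smooth} for $s=2$, this yields
\begin{equation}
\label{eq:onelayer}
\begin{gathered}
\norm{J_k}\le C,\qquad|R_k(X)|\le C\min\{|X|,|X|^2\},\\
\norm{\Omega_k(K^{k-1}+X)-\Omega_k(K^{k-1})}\le C(|X|+|X|^2).
\end{gathered}
\end{equation}
We use Bernstein's inequality \cite[Theorem 2.8.1]{Vershynin} in its moment form: if $U_1,\ldots,U_n$ are i.i.d.\ and $\norm{U_1}_r\le\sigma r$ for all $r\ge2$, then
\begin{equation}
\label{eq:bernstein}
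\Big\Vert\frac1n\sum_iU_i-\E U_1\Big\Vert_r\le C\sigma\sqrt{r/n}\qquad(2\le r\le n).
\end{equation}
Write $\norm\cdot_{r|k}$ for the $L^r$ norm conditional on $\cF_k$. By (F1) and \eqref{eq:bernstein},
\begin{equation}
\label{eq:xi}
\norm{\eta_{k,i}}_{r|k-1}\le Cr(1+|X_{k-1}|)\quad(r\ge2),\qquad
\norm{\xi_k}_{r|k-1}\le C(1+|X_{k-1}|)\sqrt{r/n}\quad(2\le r\le n).
\end{equation}
Burkholder's inequality would lose a factor $\sqrt q$ when such increments are added. The next lemma avoids that loss.

\begin{lem}
\label{lem:mart}
Let $q\ge2$ be even. Let $d_k$ be real martingale differences with $\norm{d_k}_{r|k-1}\le\sigma_k\sqrt r$ for $2\le r\le q$, where $\sigma_k$ is $\cF_{k-1}$-measurable. Then, for every $\cF_{k-1}$-measurable $x$,
\[
\norm{x+d_k}_{q|k-1}^2\le x^2+8eq\sigma_k^2,\qquad\text{and}\qquad\Big\Vert\sum_kd_k\Big\Vert_q^2\le8eq\sum_k\norm{\sigma_k}_q^2 .
\]
\end{lem}

\begin{proof}
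Work conditionally on $\cF_{k-1}$, and let $d_k'$ be an independent copy of $d_k$. By Jensen's inequality and symmetry,
\[
\E(x+d_k)^q\le\E(x+d_k-d_k')^q\le x^q+\sum_{j=1}^{q/2}\binom q{2j}x^{q-2j}(8j\sigma_k^2)^j.
\]
Since $\binom q{2j}\le\binom{q/2}jq^j/(2j-1)!!\le\binom{q/2}j(eq/j)^j$, this is at most $(x^2+8eq\sigma_k^2)^{q/2}$. The second claim follows by induction, using Minkowski's inequality in $L^{q/2}$.
\end{proof}

We apply Lemma \ref{lem:mart} to matrices one coordinate at a time.

\subsection{Comparison with a Gaussian matrix}

Assume $\eps\le c$. Since $\E Y_\ell=0$, (F3) gives $|\bar\Si^\ell-K^\ell|_\ell\le C\eps\le\frac12$. Until the end of Section \ref{sec:proof-layer} we use coordinates $E_\ell\cong\R^d$ in which $\bar\Si^\ell=I$, and we give $\cH_\ell$ the Frobenius norm of these coordinates. This changes $|\cdot|_\ell$ by a factor of at most $2$. Put $\Delta:=\Si^\ell-\bar\Si^\ell$ and $Y:=Y_\ell$. By (F3),
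\begin{equation}
\label{eq:Delta}
\norm\Delta_q+\norm Y_q\le C\sqrt{q\eps},\qquad\norm{\Delta-Y}_q\le Cq\eps\qquad(2\le q\le c/\eps).
\end{equation}
The law of $Z^\ell$ is $\cM(I+\Delta)$, and Definition \ref{def:P} reads $\cP_p=\sum_{r\le2p-2}\E[h_r(\Delta)]\gamma$. Let $\Gamma$ be a centred Gaussian element of $\cH_\ell$ with the covariance of $\Delta$.

\begin{lem}
\label{lem:compare}
Let $3\le r\le c/\eps$ be an integer. Let $F:\cH_\ell\to\R$ be $C^3$ with $|\nabla^jF(D)|\le|D|^{r-j}$ for $j=1,2,3$. Then
\[
|\E F(\Delta)-\E F(\Gamma)|\le(Cr\eps)^{(r+1)/2}.
\]
\end{lem}

\begin{proof}
We pass from $\Delta$ to $\Gamma$ in three steps. Each costs at most $(Cr\eps)^{(r+1)/2}$.

\emph{From $\Delta$ to $Y$.} The mean value theorem and H\"older's inequality give $|\E F(\Delta)-\E F(Y)|\le\norm{\Delta-Y}_r(\norm\Delta_r+\norm Y_r)^{r-1}$. Now apply \eqref{eq:Delta}.

\emph{From $Y$ to a Gaussian.} Write $Y=\sum_{k,i}\zeta_{k,i}$ with $\zeta_{k,i}:=J_{k\to\ell}\eta_{k,i}/n$. Reveal the neurons one at a time, layer by layer. The $\zeta_{k,i}$ are then martingale differences with conditional covariance $n^{-2}J_{k\to\ell}\Omega_k(\Si^{k-1})J_{k\to\ell}^*$. Let $g_{k,i}$ be independent centred Gaussians, independent of the network, with covariance $n^{-2}J_{k\to\ell}\Omega_k(K^{k-1})J_{k\to\ell}^*$. Let $\Gamma^0$ be their sum.

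Let $S_{k,i}$ be the sum of the $\zeta$'s before $(k,i)$ and the $g$'s after it. Then
\[
\E F(Y)-\E F(\Gamma^0)=\sum_{k,i}\E\big[F(S_{k,i}+\zeta_{k,i})-F(S_{k,i}+g_{k,i})\big].
\]
The first part of $S_{k,i}$ is a conditional expectation of $Y$. The second is Gaussian with total variance at most $C\eps$, by (F2). Hence $\norm{S_{k,i}}_{2r}\le C\sqrt{r\eps}$. Also $\norm{\zeta_{k,i}}_r+\norm{g_{k,i}}_r\le Cra_k/n\le C\sqrt{r\eps}$, by \eqref{eq:xi}, (F2) and (F3).

Expand $F$ to second order at $S_{k,i}$. The terms of order zero cancel, and those of order one have mean zero. By \eqref{eq:onelayer} and (F3), the difference $\Omega_k(\Si^{k-1})-\Omega_k(K^{k-1})$ has $L^2$ norm at most $C\sqrt\eps$. So the $(k,i)$ term is bounded in absolute value by
\[
C\frac{a_k^2}{n^2}\sqrt\eps\,(Cr\eps)^{(r-2)/2}+C\frac{r^3a_k^3}{n^3}(Cr\eps)^{(r-3)/2}.
\]
Sum over $k$ and $i$, using $\sum_ka_k^2/n\le C\eps$ and $\sum_ka_k^3/n^2\le C\tau_\ell^{3/2}/n^2\le C\eps^2$. Powers of $r$ are absorbed in $C^r$.

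\emph{From $\Gamma^0$ to $\Gamma$.} The same bound on $\Omega_k$ gives $\norm{\cov Y-\cov\,\Gamma^0}\le C\eps^{3/2}$. With \eqref{eq:Delta},
\begin{equation}
\label{eq:cov}
\norm{\cov\,\Delta-\cov\,\Gamma^0}\le C\eps^{3/2}.
\end{equation}
Take $\Gamma$ and $\Gamma^0$ independent and put $\Gamma_t=\sqrt t\,\Gamma+\sqrt{1-t}\,\Gamma^0$. Gaussian integration by parts gives $\frac d{dt}\E F(\Gamma_t)=\frac12\langle\cov\,\Gamma-\cov\,\Gamma^0,\E\nabla^2F(\Gamma_t)\rangle$. This is at most $C\eps^{3/2}(Cr\eps)^{(r-2)/2}$ in absolute value.
\end{proof}

\subsection{Even moments from below}

\begin{lem}
\label{lem:even}
There is a unit vector $v\in\R^d$ such that $\norm{v^T\Delta v}_{2p}\ge c\sqrt{p\eps}$ for all integers $1\le p\le c/\eps$.
\end{lem}

\begin{proof}
By polarization, $|D|^2\le C\sum_v(v^TDv)^2$, where $v$ runs over the unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$. By (F4) we can therefore choose $v$ so that
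\[
\sum_{k=1}^\ell w_k\ge c\tau_\ell,\qquad\text{where}\quad w_k:=\var\,\pi_k(\eta_k^0),\quad\pi_k(X):=v^T(J_{k\to\ell}X)v.
\]
Let $\rho>0$ be a small constant. Let $\xi_k^0$ be the average of $n$ independent copies of $\eta^0_k$, independent of everything else, and add it to $\cF_k$. Put $d_k:=\pi_k(\xi_k)$ if $|X_{k-1}|\le\rho$, and $d_k:=\pi_k(\xi_k^0)$ otherwise. Let $M:=\sum_kd_k$.

Given $\cF_{k-1}$, the variable $d_k$ is an average of $n$ i.i.d.\ centred variables. By \eqref{eq:onelayer} and \eqref{eq:xi}, these have variance $w_k+O(\rho a_k^2)$ and $L^r$ norms at most $Cra_k$. If $0\le t\le\rho n/\sqrt{\tau_\ell}$, then $ta_k/n\le C\rho$ by (F2). Expanding the exponential gives
\[
\log\E[e^{td_k}\mid\cF_{k-1}]=\frac{t^2}{2n}\big(w_k+O(\rho a_k^2)\big),
\]
with a deterministic implied constant that does not depend on $\rho$. Fix $\rho$ small enough. By (F2) and successive conditioning, there are constants $c_1,C_1>0$ with
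\[
e^{c_1t^2\eps}\le\E e^{tM}\le e^{C_1t^2\eps}\qquad(0\le t\le\rho n/\sqrt{\tau_\ell}).
\]
Choose $t$ with $c_1t^2\eps=2p$. Then $2t$ lies in this range, because $p\le cn$. By the Paley--Zygmund inequality, the event $\{e^{tM}\ge\frac12\E e^{tM}\}$ has probability at least $\frac14e^{-4C_1t^2\eps}\ge e^{-Cp}$. On it, $M\ge p/t\ge c\sqrt{p\eps}$. Thus $\norm M_{2p}\ge c\sqrt{p\eps}$.

The martingale $v^TYv-M$ has increments $\pi_k(\xi_k-\xi_k^0)\mathbf 1\{|X_{k-1}|>\rho\}$. Lemma \ref{lem:mart} applies to it with $\sigma_k=Ca_k|X_{k-1}|/\sqrt n$. With (F2) and (F3) this gives $\norm{v^TYv-M}_{2p}\le Cp\eps$. By \eqref{eq:Delta}, $\norm{v^T\Delta v}_{2p}\ge c\sqrt{p\eps}-Cp\eps$, which proves the lemma for $p\eps$ small enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (i).} Apply Lemma \ref{lem:hermite}(c) with $D=\Delta$ and $R=2p$, and take expectations. By \eqref{eq:Delta},
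\[
\norm{\cM(I+\Delta)-\cP_p-\E[h_{2p-1}(\Delta)]\gamma}\le\Big(\frac{C(m+p)}p\Big)^p\E|\Delta|^{2p}\le\big(C(m+p)\eps\big)^p.
\]
It remains to bound the term of order $r:=2p-1$. It vanishes if $p=1$. For $p\ge2$ and $\norm f_\infty\le1$, put $F(D):=\int f\,h_r(D)\,d\gamma$. This is a homogeneous polynomial of odd degree $r$, so $\E F(\Gamma)=0$.

By Lemma \ref{lem:hermite}(a), $|F(D)|\le\nu_r|D|^r$. By the polarization formula, the symmetric $r$-linear form of $F$ has norm at most $e^r\nu_r$. Hence $|\nabla^jF(D)|\le r^3e^r\nu_r|D|^{r-j}$ for $j\le3$. Lemma \ref{lem:compare} and \eqref{eq:nu} give
\[
|\E F(\Delta)|\le r^3e^r\nu_r(Cr\eps)^p\le\big(C(m+p)\eps\big)^p.
\]
Taking the supremum over $f$ proves (i).

\emph{Part (ii).} Put $x:=(m+p)\eps$. Suppose first that $x\le c_1$, for a small constant $c_1$ chosen below. Write $\cP_{2p}-\mu=P\gamma$, where $P$ is a polynomial of degree at most $8p$.

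Gaussian hypercontractivity \cite[Theorem 5.10]{Janson} states that $\norm P_4\le3^{(\deg P)/2}\norm P_2$ in every dimension. Together with $\norm P_2\le\norm P_1^{1/3}\norm P_4^{2/3}$, it gives $\norm P_1\ge3^{-8p}\norm P_2$. The density of $\mu$ has degree less than $4p$. So the projection of $P$ on the Hermite polynomials of degree $4p$ is $\E h_{2p}(\Delta)$.

Now condition, under $\gamma$, on the $m$ coordinates in the direction $v$ of Lemma \ref{lem:even}. This is a contraction of $L^2(\gamma)$. By \eqref{eq:hr}, it maps $h_r(D)$ to $(v^TDv)^r$ times the polynomial $h_r(1)$ for $d=1$. Lemma \ref{lem:hermite}(a), \eqref{eq:nu} and Lemma \ref{lem:even} give
\[
\norm{\cP_{2p}-\mu}=\norm P_1\ge3^{-8p}\,\nu_{2p}\,\E(v^T\Delta v)^{2p}\ge(cx)^p.
\]
By (i) at level $2p$, we have $\norm{\cM(I+\Delta)-\cP_{2p}}\le(Cx)^{2p}$. This is at most $\frac12(cx)^p$ if $c_1$ is small enough, and the triangle inequality proves (ii) in this case.

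Suppose next that $x>c_1$. We may assume $p\eps\le c_1/4$. Then $m':=\lfloor c_1/(2\eps)\rfloor$ satisfies $1\le m'\le m$ and $c_1/4\le(m'+p)\eps\le c_1$. Passing to the first $m'$ neurons does not increase $d_{TV}$, and the marginal of $\mu$ still has a polynomial density of degree less than $4p$. The first case gives $d_{TV}(Z^\ell,\mu)\ge c^p$.
\end{proof}

\section{Proof of the Approximation of Entire Layers, Theorem \ref{thm:layer}}
\label{sec:proof-layer}

Fix $f$ with $\norm f_\infty\le1$, and put $G(D):=\int f\,d\cN(0,I_m\otimes(I+D))$, so that $\E f(Z^\ell)=\E G(\Delta)$. Let $|D|<\frac12$. Apply Lemma \ref{lem:hermite}(a),(b) in coordinates where $I+D$ is the identity. This change of coordinates increases norms by a factor of at most $2$, so polarization gives
\[
|\nabla^jG(D)|\le j!\,(2e)^j\nu_j\le\big(Cj(m+j)\big)^{j/2}\qquad(j\ge1).
\]
For an integer $s\ge1$, convolve the indicator of the ball of radius $\frac38$ with $2s$ copies of a fixed mollifier scaled to radius $\frac1{20s}$. The result $\Phi_s$ equals $1$ on $\{|D|\le\frac14\}$ and is supported in $\{|D|<\frac12\}$. Placing one derivative on each factor shows that $|\nabla^j\Phi_s|\le(Cs)^j$ for $j\le2s$. Put $G_s:=\Phi_sG$, extended by zero. By Leibniz's rule,
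\begin{equation}
\label{eq:Gs}
|\nabla^jG_s|\le\big(Cs(m+s)\big)^{j/2}\qquad(0\le j\le2s).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:layer}]
\emph{Part (i).} Replacing $\E f(Z^\ell)$ by $\E G_2(\Delta)$ and $\int f\,d\cM(S)$ by $\E G_2(\Gamma)$ costs at most $2\Pb(|\Delta|>\frac14)+2\Pb(|\Gamma|>\frac14)$. This is at most $C\eps^2$ by Markov's inequality for fourth moments.

Let $F$ be $G_2$ minus its Taylor polynomial of degree two at $0$. That polynomial has the same expectation at $\Delta$ and at $\Gamma$. By \eqref{eq:Gs}, $|\nabla^jF(D)|\le Cm^{3/2}|D|^{3-j}$ for $j=1,2,3$. Lemma \ref{lem:compare} with $r=3$ gives $|\E F(\Delta)-\E F(\Gamma)|\le Cm^{3/2}\eps^2$.

\emph{Part (ii).} We approximate $G_s$ by a band-limited function, and that function by a polynomial. Since $S$ is positive semi-definite with mean $\bar\Si^\ell$, it lies in $\cH_\ell$. Put $\Delta':=S-I$. Then $\E|\Delta'|^{2p}=\E|\Delta|^{2p}\le(Cp\eps)^p$. Let
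\[
\Lambda:=\sqrt{c_2p/\eps},\qquad s:=\Big\lfloor\frac{c_3p}{1+m\eps}\Big\rfloor,
\]
where first $c_2$ and then $c_3$ are chosen small. The claim is trivial if $s=0$, so let $s\ge1$. Replacing $G$ by $G_s$ in $\E G(\Delta)-\E G(\Delta')$ costs at most $2(Cp\eps)^p\le2e^{-p}$.

Fix a Schwartz function $\psi$ on $\cH_\ell$ such that $\hat\psi(\omega)=1$ for $|\omega|\le1$ and $\hat\psi(\omega)=0$ for $|\omega|\ge2$. The function
\[
b(\omega):=\frac{1-\hat\psi(2\omega)}{|\omega|^2}=\sum_{i\ge0}\frac{\hat\psi(2^{-i}\omega)-\hat\psi(2^{1-i}\omega)}{|\omega|^2}
\]
is the Fourier transform of an integrable function, because by scaling the $i$-th term comes from a function of $L^1$ norm $C4^{-i}$. Moreover $1-\hat\psi=(1-\hat\psi)\,b^s\,|\omega|^{2s}$. Define $g$ by $\hat g(\omega):=\hat\psi(\omega/\Lambda)\widehat{G_s}(\omega)$. Then $\norm g_\infty\le C$. By Young's inequality and \eqref{eq:Gs},
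\[
\norm{G_s-g}_\infty\le C^s\Lambda^{-2s}\sup|\nabla^{2s}G_s|\le\Big(\frac{Cs(m+s)}{\Lambda^2}\Big)^s\le\Big(\frac{Cc_3}{c_2}\Big)^s\le e^{-s},
\]
where we used $s\eps\le1$.

Since $\hat g$ is supported in $\{|\omega|\le2\Lambda\}$, Bernstein's inequality for band-limited functions bounds every $j$-th directional derivative of $g$ by $(2\Lambda)^j\norm g_\infty$. The Taylor polynomial of $g$ of degree $2p-1$ at $0$ has the same expectation at $\Delta$ and at $\Delta'$. Hence
\[
|\E g(\Delta)-\E g(\Delta')|\le C\frac{(2\Lambda)^{2p}}{(2p)!}(Cp\eps)^p\le(Cc_2)^p\le e^{-p}.
\]
The total error is at most $5e^{-s}$, which proves (ii).
\end{proof}

\section{Derivation of the Fluctuation Estimates, Proposition \ref{prop:fluct}}
\label{sec:fluct}

We return to the norms $|\cdot|_k$. In each case we check (F1) first, after which \eqref{eq:onelayer} and \eqref{eq:xi} are available. Since the inputs are non-zero and $\vp^2$ is not a.e.\ constant, every $K^k_{\al\al}$ is positive. As $|X_{\al\al}|\le K^k_{\al\al}|X|_k$, we also have
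\begin{equation}
\label{eq:lastlayer}
\E|\eta_k^0|^2\ge\frac{\var[\vp(z_\al)^2]}{(K^k_{\al\al})^2}>0,\qquad z\sim\cN(0,K^{k-1}).
\end{equation}

\subsection{Bounded depth, stable kernels and linear kernel maps}

\paragraph{Case (B).} Only finitely many norms occur, so (F1) and (F2) are immediate. The term $k=\ell$ gives (F4), by \eqref{eq:lastlayer}. For $q\le n$, \eqref{eq:onelayer} and \eqref{eq:xi} give $\norm{X_k}_q\le C\norm{X_{k-1}}_q+C\sqrt{q/n}$. Hence $\norm{X_k}_q\le C\sqrt{q/n}$. By \eqref{eq:duhamel}, $\norm{X_\ell-Y_\ell}_q\le C\max_k\norm{X_k}_{2q}^2\le Cq/n$. This is (F3).

In the other four cases $\vp$ is continuous and grows at most linearly. So case (B) covers any fixed number $k_0$ of initial layers, and we use this freely.

\paragraph{Case (S).} Choose a norm $|\cdot|_*$ on symmetric matrices for which the derivative of $T$ at $K^*$ has norm less than $1$. The map $T$ is smooth on positive definite matrices. So there are $\rho<1$ and $\delta>0$ such that $T$ is $\rho$-Lipschitz on a neighbourhood of the closed ball of radius $\delta$ around $K^*$, and this ball consists of positive definite matrices. Choose $k_0$ with $|K^k-K^*|_*\le\delta/2$ for $k\ge k_0$. For these $k$ we have $|\cdot|_k\asymp|\cdot|_*$ on matrices.

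Now (F1) holds because $\vp$ is bounded, and (F2) holds because $a_k\le C\rho^{\ell-k}$. The ratio in \eqref{eq:lastlayer} has a positive limit, which gives (F4).

Let $\mathcal G$ be the event that $|X_{k_0}|_*\le\delta/2$ and $|\xi_k|_*\le(1-\rho)\delta/2$ for $k_0<k\le\ell$. Markov's inequality, with $q$ a small multiple of $n$, gives $\Pb(\mathcal G^c)\le C\ell e^{-c_1n}$. This is at most $Ce^{-c_1n/2}$ when $\ell\le e^{c_1n/2}$. On $\mathcal G$, induction shows that $|X_k|_*\le\rho|X_{k-1}|_*+|\xi_k|_*\le\delta/2$ for $k_0<k\le\ell$. Since $X_k$ is bounded, summing the geometric series gives
\[
\norm{X_k}_q\le C\sqrt{q/n}+Ce^{-c_1n/(2q)}\le C\sqrt{q/n}.
\]
As $\sum_ka_k\le C$, \eqref{eq:duhamel} and \eqref{eq:onelayer} give $\norm{X_\ell-Y_\ell}_q\le Cq/n$.

\paragraph{Case (L).} For $\vp(x)=\lambda_0x+\lambda_1|x|$, multiplying $\vp$ or an input by a positive constant only rescales the coordinates of each layer. This does not affect the proposition, so we may take $\lambda_0^2+\lambda_1^2=1$. Then $T$ is the identity. Thus $K^k=K^0$, every $J_k$ is the identity and $X_k=Y_k$. Properties (F1), (F2) and (F4) follow at once. By Lemma \ref{lem:mart} and \eqref{eq:xi},
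\[
\norm{X_k}_q^2\le\frac{Cq}n\sum_{i<k}\big(1+\norm{X_i}_q^2\big),
\]
and Gronwall's inequality gives (F3).

\subsection{A criterion for critical networks}

In cases (T) and (R) there is no uniform contraction. Instead, the non-linear part of layer $k$ has size $1/k$. This lets us upgrade crude moment bounds to sharp ones.

\begin{lem}
\label{lem:critical}
Let $\tau_k=k^{2g}$ with $g\in\{\frac12,1\}$. Assume (F1), and suppose that there are random variables $b_k\ge0$ such that
\begin{itemize}
\item[(C1)] $\norm{J_{k\to j}}\le C(j/k)^{2g-1}$ for $1\le k\le j$;
\item[(C2)] $|R_k(X_{k-1})|\le k^{-1}b_k|X_{k-1}|^2$;
\item[(C3)] $\norm{X_k}_q+\norm{b_k}_q\le C$ whenever $q\tau_k\le cn$.
\end{itemize}
Then (F2) and (F3) hold.
\end{lem}

\begin{proof}
By (C1), $\sum_{k\le j}\norm{J_{k\to j}}^2\le C\tau_j$, which gives (F2). Let $q\le c/\eps$. Lemma \ref{lem:mart}, \eqref{eq:xi} and (C3) give $\norm{Y_j}_q\le C\sqrt{q\tau_j/n}$ for $j\le\ell$. Define the non-decreasing sequence
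\[
u_j:=\sum_{k=1}^j\Big(\frac\ell k\Big)^g\frac{b_k}k|X_{k-1}|^2,\qquad u_0:=0.
\]
Since $2g-1\le g$, \eqref{eq:duhamel}, (C1) and (C2) give $|X_j-Y_j|\le C_0(j/\ell)^gu_j$. Inserting this in the definition of $u_j$, we get $u_j\le w+Bu_{j-1}^2$ for $j\le\ell$, where
\[
w:=2\sum_{k=1}^\ell\Big(\frac\ell k\Big)^g\frac{b_k}k|Y_{k-1}|^2,\qquad B:=2C_0^2\sum_{k=1}^\ell\Big(\frac k\ell\Big)^g\frac{b_k}k.
\]
As $\sum_{k\le\ell}(k/\ell)^g/k\le2$, we have $\norm w_q\le Cq\eps$ and $\norm B_q\le C$. If $4Bw\le1$, induction gives $u_j\le2w$ for all $j\le\ell$. So, whether or not $4Bw\le1$,
\[
|X_\ell-Y_\ell|\le2C_0w+4Bw\,\big(|X_\ell|+|Y_\ell|\big).
\]
H\"older's inequality and (C3) give $\norm{X_\ell-Y_\ell}_q\le Cq\eps$, and hence $\norm{X_\ell}_q\le C\sqrt{q\eps}$. The same argument applies with any $k\le\ell$ in place of $\ell$.
\end{proof}

To check (C3) we use the following recursion.

\begin{lem}
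\label{lem:recursion}
Let $c_1,\Lambda>0$ and $q\ge1$. Let $U_0,\ldots,U_\ell\ge0$ be in $L^q$, and suppose that
\[
\norm{U_k}_q\le\Big(1+\frac\Lambda k\Big)\Big\Vert\frac{U_{k-1}}{1+c_1U_{k-1}}\Big\Vert_q+\frac\Lambda{k^2}\qquad(1\le k\le\ell).
\]
Then $\norm{U_k}_q\le M/k$ for $1\le k\le\ell$, where $M:=\max\{2\Lambda,\,2(1+\Lambda)/c_1\}$.
\end{lem}

\begin{proof}
The function $t\mapsto(t^{-1/q}+c_1)^{-q}$ has the decreasing derivative $(1+c_1t^{1/q})^{-q-1}$. So by Jensen's inequality the norm on the right is at most $\norm{U_{k-1}}_q/(1+c_1\norm{U_{k-1}}_q)$. This is at most $M/(k-1+c_1M)$, trivially for $k=1$ and by the induction hypothesis otherwise. Finally,
\[
M-\frac{M(k+\Lambda)}{k-1+c_1M}=\frac{M(c_1M-1-\Lambda)}{k-1+c_1M}\ge\frac M{2k}\ge\frac\Lambda k,
\]
which gives $k\norm{U_k}_q\le M$.
\end{proof}

\subsection{Tanh-like activation functions}

We verify the hypotheses of Lemma \ref{lem:critical} with $g=\frac12$, and also (F4).

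\paragraph{The kernel and (F1).} The assumptions give, for all real $x$ and $y$,
\begin{equation}
\label{eq:tanh-prod}
\vp(x)\vp(y)=xy+O\big((|x|+|y|)^4\big),\qquad\vp(x)\vp(y)=xy-\kappa(x^3y+xy^3)+e(x,y),
\end{equation}
with $|e(x,y)|\le C(|x|+|y|)^5$. Therefore
\begin{equation}
\label{eq:tanh-T}
T(V)_{\al\be}=V_{\al\be}\big(1-3\kappa(V_{\al\al}+V_{\be\be})\big)+\E_{\cN(0,V)}[e(z_\al,z_\be)].
\end{equation}
Since $|\vp(x)|<|x|$ for $x\neq0$, the sequence $s_k:=K^k_{\al\al}$ decreases to $0$. By \eqref{eq:tanh-T}, $1/s_k-1/s_{k-1}=6\kappa+O(\sqrt{s_{k-1}})$. This gives first $s_k\asymp1/k$, and then
\begin{equation}
\label{eq:tanh-var}
6\kappa K^k_{\al\al}=k^{-1}+O(k^{-3/2}).
\end{equation}
Let $\rho^k$ be the correlation matrix of $K^k$. For $z\sim\cN(0,K^{k-1})$, let $t_\al z_\al$ be the orthogonal projection of $\vp(z_\al)$ on $z_\al$. The residual is orthogonal to every $z_\be$. So $K^k-\operatorname{diag}(t)K^{k-1}\operatorname{diag}(t)$ is positive semi-definite, with diagonal entries at most $\E(\vp(z_\al)-z_\al)^2=O(k^{-3})$. Hence
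\[
\lambda_{\min}(\rho^k)\ge(1-Ck^{-2})\,\lambda_{\min}(\rho^{k-1}).
\]
Every $K^k$ with $k\ge1$ is invertible, so $\inf_{k\ge1}\lambda_{\min}(\rho^k)>0$. Thus $|y|_k\asymp\sqrt k\,|y|$, and $|X|_k$ is comparable to $k$ times the Frobenius norm of $X$. Since $|\vp(x)|\le|x|$, (F1) follows.

\paragraph{Proof of (C1) and (F4).} On $\cH_k$ use the coordinates
\[
u_\al:=\frac{X_{\al\al}}{K^k_{\al\al}},\qquad w_{\al\be}:=\frac{X_{\al\be}}{(K^k_{\al\al}K^k_{\be\be})^{1/2}}-\rho^k_{\al\be}\frac{u_\al+u_\be}2\quad(\al\ne\be).
\]
Their maximum norm is comparable to $|X|_k$, uniformly in $k\ge1$. Let $k\ge2$ and $X\in\cH_{k-1}$. Differentiate \eqref{eq:tanh-T}, using \eqref{eq:tanh-var} for the first term and Lemma \ref{lem:smooth} for $k^{5/2}e$. This gives
\[
(J_kX)_{\al\be}=\Big(1-\frac1k\Big)X_{\al\be}-K^{k-1}_{\al\be}\frac{u_\al+u_\be}{2k}+O(k^{-5/2}|X|_{k-1}).
\]
Also $K^k=(1-\frac1k)K^{k-1}+O(k^{-5/2})$. So in these coordinates $J_k$ is the map $(u,w)\mapsto((1-\frac1k)u,w)$, up to an operator of norm $O(k^{-3/2})$. These errors are summable, which proves (C1).

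The same formula shows that $J_k$ multiplies the maximum norm by at least $1-C/k$. So $|J_{k\to\ell}X|\ge c|X|$ when $\ell$ is large and $\ell/2\le k\le\ell$. The ratio in \eqref{eq:lastlayer} tends to $2$, and (F4) follows.

\paragraph{Proof of (C2).} The term $xy$ in \eqref{eq:tanh-prod} contributes a linear function of $V$ to $T(V)$, so it does not affect $R_k$. The rest satisfies $|\vp(y)\vp(y)^T-yy^T|_k\le Ck^{-1}|y|_{k-1}^4$. Lemma \ref{lem:smooth} with $s=2$ gives (C2) with constant $b_k$.

\paragraph{Proof of (C3).} The function $\vp(x)^{-2}-x^{-2}$ is continuous with values in $(0,\infty]$ for $x\ne0$. It tends to $2\kappa$ at $0$ and is bounded away from $0$ at infinity. Hence $\vp(x)^2\le x^2/(1+c_1x^2)$ for some $c_1>0$.

Put $U_k:=\Si^k_{\al\al}$ and $\bar U:=U_{k-1}/(1+c_1U_{k-1})$. Given $\cF_{k-1}$, the variable $\vp(z^{k-1}_{\al,i})^2$ has mean at most $\bar U$, by Jensen's inequality. Its $L^r$ norm is at most $C\min\{rU_{k-1},1\}\le Cr\bar U$. By \eqref{eq:bernstein} and Lemma \ref{lem:mart}, $\norm{U_k}_{q|k-1}\le(1+Cq/n)\bar U$. When $qk\le n$, Lemma \ref{lem:recursion} therefore gives $\norm{U_k}_q\le C/k$. Since $|X_k|_k\le C+Ck\max_\al\Si^k_{\al\al}$, this proves (C3).

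\subsection{ReLU-like activation functions}

We verify the hypotheses of Lemma \ref{lem:critical} with $g=1$, and also (F4). By rescaling, as in case (L), we assume that $\lambda_0^2+\lambda_1^2=1$ and that $K^0_{\al\al}=1$ for all $\al$.

For a positive semi-definite $V$ write $s_\al:=V_{\al\al}$ and $V_{\al\be}=\sqrt{s_\al s_\be}\cos\theta_{\al\be}$ with $\theta_{\al\be}\in[0,\pi]$. Set $\theta_{\al\be}:=0$ if $s_\al s_\be=0$. Let $\chi_{\al\be}:=2\sin(\theta_{\al\be}/2)$, and define the linear functional $\sd_{\al\be}(V):=V_{\al\al}+V_{\be\be}-2V_{\al\be}$. Then
\begin{equation}
\label{eq:dist}
\sd_{\al\be}(V)=(\sqrt{s_\al}-\sqrt{s_\be})^2+\sqrt{s_\al s_\be}\,\chi_{\al\be}^2.
\end{equation}
Put $\Psi(\theta):=\sin\theta-\theta\cos\theta$, and note that $\Psi(\theta)\asymp\chi^3$ on $[0,\pi]$. Standard Gaussians $x,y$ with correlation $\cos\theta$ satisfy $\E|xy|=\cos\theta+\frac2\pi\Psi(\theta)$; this is the arc-cosine formula of \cite{CS}. With $\kappa:=2\lambda_1^2/\pi$, it follows that
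\begin{equation}
\label{eq:relu-T}
T(V)=V+N(V),\qquad N(V)_{\al\be}:=\kappa\sqrt{s_\al s_\be}\,\Psi(\theta_{\al\be}).
\end{equation}

\paragraph{The kernel and (F1).} By \eqref{eq:relu-T}, $T$ fixes each $s_\al$ and maps each angle $\theta$ to $f(\theta):=\arccos(\cos\theta+\kappa\Psi(\theta))$. On $(0,\pi)$ we have $f(\theta)<\theta$. We also have $f(\theta)>0$ there, since $\vp(x)=\vp(y)$ cannot hold almost surely for a non-degenerate Gaussian pair. Near $0$, $f$ is given by a convergent power series $\theta-\frac\kappa3\theta^2+\cdots$. So every angle $\theta_k$ of $K^k$ decreases to $0$, and $1/\theta_k-1/\theta_{k-1}\to\kappa/3$. Thus $k\theta_k\to3/\kappa$ for every pair $\al\ne\be$.

Fix an input, labelled $1$, and use the coordinates $y_1$ and $k(y_\al-y_1)$ for $\al\ne1$. In these coordinates $K^k$ converges to the block diagonal matrix with blocks $1$ and $\big(\frac9{2\kappa^2}(1+\delta_{\al\be})\big)_{\al,\be\ne1}$. This limit is positive definite. The entries of a symmetric matrix $X$ become
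\[
X_{11},\qquad\tfrac k2\big(X_{\al\al}-X_{11}-\sd_{1\al}(X)\big),\qquad\tfrac{k^2}2\big(\sd_{1\al}(X)+\sd_{1\be}(X)-\sd_{\al\be}(X)\big).
\]
Hence there is $k_0$ such that, for $k\ge k_0$, the kernel $K^k$ is invertible and
\begin{equation}
\label{eq:relu-norm}
\begin{aligned}
|y|_k&\asymp|y_1|+k\max_\al|y_\al-y_1|,\\
|X|_k&\asymp\max_\al|X_{\al\al}|+k\max_{\al,\be}|X_{\al\al}-X_{\be\be}|+k^2\max_{\al,\be}|\sd_{\al\be}(X)|.
\end{aligned}
\end{equation}
Since $\vp$ is Lipschitz and $\vp(0)=0$, (F1) follows.

\paragraph{Proof of (C1) and (F4).} Let $\dot s_\al$ and $\dot\theta_{\al\be}$ be the derivatives of $s_\al$ and $\theta_{\al\be}$ at $K^k$ in the direction $X$. Then $\sd_{\al\be}(X)=(1-\cos\theta_{\al\be})(\dot s_\al+\dot s_\be)+2\sin\theta_{\al\be}\,\dot\theta_{\al\be}$. For $k\ge k_0$, \eqref{eq:relu-norm} becomes
\[
|X|_k\asymp\max|\dot s_\al|+k\max|\dot s_\al-\dot s_\be|+k\max|\dot\theta_{\al\be}|.
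\]
The map $J_{k+1}$ fixes each $\dot s_\al$ and multiplies $\dot\theta_{\al\be}$ by $f'(\theta_{\al\be})$, which lies in $[0,1]$ if $k_0$ is large. This proves (C1).

Every $J_k$ preserves diagonal entries. So, by \eqref{eq:relu-norm},
\[
\E|J_{1\to\ell}\eta^0_1|^2\ge c\ell^2\,\var\big[\vp(z_\al)^2-\vp(z_\be)^2\big],\qquad z\sim\cN(0,K^0),\quad\al\ne\be.
\]
The variance is positive because $(z_\al,z_\be)$ is non-degenerate. This proves (F4).

\paragraph{Proof of (C2).} Let $k>k_0$ and $V=K^{k-1}+X$. By \eqref{eq:relu-T}, $R_k(X)$ is the first order Taylor remainder of $N$. The matrix $N$ has zero diagonal, and for such matrices \eqref{eq:relu-norm} gives $|N|_k\asymp k^2\max|N_{\al\be}|$. By \eqref{eq:dist},
\[
k^2\chi_{\al\be}^2=\frac1{\sqrt{s_\al s_\be}}\Big(k^2\sd_{\al\be}(V)-\frac{k^2(s_\al-s_\be)^2}{(\sqrt{s_\al}+\sqrt{s_\be})^2}\Big).
\]
By \eqref{eq:relu-norm}, the quantities $s_\al$, $k(s_\al-s_\be)$ and $k^2\sd_{\al\be}(V)$ are affine functions of $X$ with uniformly bounded linear parts. At $X=0$ they equal $1$, $0$ and $9/\kappa^2+o(1)$. So on a fixed ball $|X|\le c_2$, the function $k^2\chi_{\al\be}^2$ stays in a compact subset of $(0,\infty)$, and its first two derivatives are bounded uniformly in $k$.

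Near $0$ we can write $\Psi(\theta)=\chi^3\omega(\chi^2)$ with $\omega$ analytic. Hence
\[
k^3N(V)_{\al\be}=\kappa\sqrt{s_\al s_\be}\,(k^2\chi_{\al\be}^2)^{3/2}\,\omega(\chi_{\al\be}^2)
\]
and its first two derivatives are uniformly bounded on this ball. This gives $|R_k(X)|\le Ck^{-1}|X|^2$ for $|X|\le c_2$. It also gives $|N(K^{k-1})|_k\le C/k$ and $|\nabla N(K^{k-1})X|_k\le C|X|/k$.

For $|X|>c_2$ we use $N(V)_{\al\be}\le C\sd_{\al\be}(V)\chi_{\al\be}$, which gives $|N(V)|_k\le C(1+|X|)\max\chi_{\al\be}$. Since $1+|X|\le C|X|^2$ in this range, (C2) holds with
\[
b_k:=C\big(1+k\max_{\al,\be}\chi_{\al\be}(\Si^{k-1})\big).
\]

\paragraph{Proof of (C3).} Let $qk^2\le cn$ and fix $\al\ne\be$. Write $s^k_\al$ and $\chi_k$ for the values of $s_\al$ and $\chi_{\al\be}$ at $\Si^k$, and put $\delta_k:=s^k_\al-s^k_\be$. We bound these three quantities in turn.

\emph{Variances.} The sequence $s_\al^k$ is a martingale. By \eqref{eq:bernstein}, Lemma \ref{lem:mart} applies with $\sigma_k=Cs_\al^{k-1}/\sqrt n$. It gives
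\begin{equation}
\label{eq:relu-var}
\norm{s^k_\al}_q\le(1+Cq/n)^k\le C,\qquad\norm{s^k_\al-1}_q\le C\sqrt{qk/n}.
\end{equation}

\emph{Angles.} Condition on $\cF_{k-1}$. If $s_\al^{k-1}s_\be^{k-1}=0$, then $\chi_k=0$. Otherwise let $U\in\R^n$ have entries $\vp(z^{k-1}_{\al,i})/(ns_\al^{k-1})^{1/2}$, and define $U'$ in the same way from $\be$. Then $|U||U'|\chi_k^2\le|U-U'|^2$. By \eqref{eq:relu-T} and $\Psi(\theta)\asymp\chi^3$, there is $c_1>0$ such that
\[
\E\big[|U-U'|^2\mid\cF_{k-1}\big]\le\chi_{k-1}^2(1-2c_1\chi_{k-1})\le\bar\chi^2,\qquad\bar\chi:=\frac{\chi_{k-1}}{1+c_1\chi_{k-1}}.
\]
Put $t:=\big||U|^2-1\big|+\big||U'|^2-1\big|$. Since $\vp$ is Lipschitz and $\bar\chi\asymp\chi_{k-1}$, \eqref{eq:bernstein} gives
\[
\big\Vert|U-U'|^2\big\Vert_{q|k-1}\le\bar\chi^2\big(1+C\sqrt{q/n}\big),\qquad\norm t_{2q|k-1}\le C\sqrt{q/n}.
\]
If $t\le\frac12$, then $1/(|U||U'|)\le1+t$. If $t>\frac12$, then $\chi_k\le2\le8t^2$. In both cases $\chi_k\le|U-U'|\sqrt{1+t}+8t^2$. By Cauchy--Schwarz,
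\[
\norm{\chi_k}_{q|k-1}\le\big(1+C\sqrt{q/n}\big)\bar\chi+Cq/n.
\]
This bound holds in every layer up to $k$, and $q/n\le k^{-2}$. So Lemma \ref{lem:recursion} gives $\norm{\chi_k}_q\le C/k$. In particular $\norm{b_k}_q\le C$.

\emph{Differences of variances.} The sequence $\delta_k$ is a martingale with $\delta_0=0$. We have $|\vp(x)^2-\vp(y)^2|\le2|x-y|(|x|+|y|)$. By \eqref{eq:bernstein} and \eqref{eq:dist}, Lemma \ref{lem:mart} therefore applies with
\[
\sigma_k=Cn^{-1/2}\big(|\delta_{k-1}|+(s_\al^{k-1}+s_\be^{k-1})\chi_{k-1}\big).
\]
With the two previous steps it gives $\norm{\delta_k}_q^2\le\frac{Cq}n\sum_{i<k}\big(\norm{\delta_i}_q^2+(i+1)^{-2}\big)$. By Gronwall's inequality, $\norm{\delta_k}_q\le C\sqrt{q/n}\le C/k$.

\emph{Conclusion.} Considering separately $s_\al\ge\frac14$ and $s_\al<\frac14$, we see that
\[
|\sqrt{s_\al}-\sqrt{s_\be}|\le2|s_\al-s_\be|+2(\sqrt{s_\al}+\sqrt{s_\be})(s_\al-1)^2.
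\]
At $\Si^k$, the right side has $L^q$ norm at most $C/k+Cqk/n\le C/k$, by \eqref{eq:relu-var}. Now \eqref{eq:dist} gives $\norm{\sd_{\al\be}(\Si^k)}_q\le C/k^2$. By \eqref{eq:relu-norm}, $\norm{X_k}_q\le C$. This proves (C3) and completes the proof of Proposition \ref{prop:fluct}. \qed

\appendix

\section{Polynomial growth: proof of Proposition \ref{prop:poly}}
\label{app}

Let $|\vp(x)|\le C(1+|x|)^s$ with $s\ge2$, and let $\ell\le L$, so that $\eps=1/n$. Properties (F2) and (F4) hold as in case (B). In place of \eqref{eq:onelayer}, Lemma \ref{lem:smooth} gives
\[
|R_k(X)|\le C(|X|^2+|X|^s),\qquad\norm{\Omega_k(K^{k-1}+X)-\Omega_k(K^{k-1})}\le C(|X|+|X|^{2s}).
\]
In place of \eqref{eq:xi}, Gaussian moment bounds and the Marcinkiewicz--Zygmund inequality give
\[
\norm{\eta_{k,i}}_{q|k-1}+\sqrt n\,\norm{\xi_k}_{q|k-1}\le C_q(1+|X_{k-1}|)^s.
\]
Induction on $k$, for all $q$ at once, yields $\norm{X_k}_q\le C_q\sqrt\eps$. Then \eqref{eq:duhamel} yields $\norm{X_\ell-Y_\ell}_q\le C_q\eps$. So \eqref{eq:Delta}, \eqref{eq:cov} and the proof of Lemma \ref{lem:compare} hold with constants depending on $q$ and $r$.

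Choose $v$ as at the start of the proof of Lemma \ref{lem:even}. By \eqref{eq:cov}, for large $n$,
\[
\norm{v^T\Delta v}_{2p}^2\ge\var[v^T\Delta v]\ge c\eps-C\eps^{3/2}\ge\tfrac c2\,\eps.
\]
This is Lemma \ref{lem:even} with a constant depending on $p$. The proof of Theorem \ref{thm:main} now applies unchanged. The assumption that $\vp^2$ is non-constant was used only for (F4), which part (i) does not need. \qed

\end{document}
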